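# Global Solution of Degenerate Quadratic Systems in Time Exponential Only in the Rank of the Jacobi Matrix

Claude

*Autonomous unpublished manuscript*

A randomized method is constructed that finds exact solutions of degenerate systems of quadratic equations with integer coefficients and needs no initial approximation. Suppose that the Jacobi matrix has rank at most $r$ along an irreducible component of the complex solution set, for instance, at an isolated solution. Then, with high probability, a point of this component is computed in $2^{O(r)}N^{O(1)}$ bit operations, where $N$ is the input size. The numbers of unknowns and equations are arbitrary, and neither genericity nor 2-regularity is assumed. For isolated solutions of square systems of any degree, the cost is polynomial in $N$ and in the ratio of the Bézout number to a multiplicity defined below. The method combines the total-degree homotopy (see [17]) with the reconstruction of algebraic numbers from approximations [11].

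Degeneracy is usually regarded as an obstacle, which is removed near the solution by the 2-factor-method [3] or by deflation [8, 13]. However, a remark at the end of [3] suggests that it can also help. If $G$ is quadratic and $h$ belongs to the kernel of $G'(\xi)$ at a solution $\xi$, then $\xi$ satisfies the *linear* system $G'(x)h=0$. In the example treated in [3], this system determines the solution globally. An exact formula for 2-regular quadratic mappings was later given in [6]. The difficulty is that $h$ depends on the unknown solution. This paper shows that a sufficiently degenerate solution can be found without any such information.

Consider the system

$$G(x)=0,\qquad x\in\mathbb C^n, \tag{1}$$

whose components are polynomials $G_i$ with integer coefficients and $\deg G_i\le d_i$, where $d_i\ge1$. Let $N\ge2$ be an upper bound for $n$, for $\sum d_i$, and for the binary length of the list of monomials and coefficients. A solution $\xi$ is said to be computed *exactly* if its coordinates are expressed as rational polynomials in one algebraic number, which is specified by its minimal polynomial and an isolating approximation.

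**Theorem 1.** *There is a randomized algorithm that, given any number of equations* (1) *of degree at most 2 and an integer $r\ge0$, performs $2^{O(r)}N^{O(1)}$ bit operations and returns a list of exact solutions. With probability at least $1/2$, the list contains a point of every irreducible component $Z$ of the complex solution set such that*

$$\operatorname{rank}G'(x)\le r\quad\text{for all }x\in Z.$$

*In particular, it then contains all isolated complex solutions at which the rank is at most $r$.*

Repetition reduces the probability of failure exponentially. Thus, for quadratic systems whose Jacobi matrix has rank $O(\log N)$ on the solution set, solvability is decided and a solution is found in randomized polynomial time.

General elimination methods, including those that admit multiple components [12], have a worst-case cost exponential in $n$. The bounds for few quadratic equations [9], which also hold over the reals, are exponential in the number of equations. Algebraic methods for finding a matrix of low rank in a linear family [1] are analyzed under genericity assumptions. The polynomial bounds for continuation methods in [2, 4] are averages over random systems, which are regular almost surely. We know of no earlier worst-case bound of the form $f(r)N^{O(1)}$.

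Theorem 1 is derived from a result on square systems. Until the proof of Theorem 1, assume that (1) has $n$ equations, and let $D=d_1\cdots d_n$. Denote by $\mu_\xi(G)$ the multiplicity of a solution $\xi$, that is, the dimension of its local algebra. It is infinite if $\xi$ is not isolated.

**Definition 1.** *The stable multiplicity of an isolated solution $\xi$ is*

$$m(\xi)=\min\mu_\xi(G+\ell B),$$

*where the minimum is over all affine functions $\ell$ with $\ell(\xi)=0$ and all polynomial mappings $B:\mathbb C^n\to\mathbb C^n$.*

This number is modeled on Teissier's multiplicities of hyperplane sections [18]. Clearly, $1\le m(\xi)\le\mu_\xi(G)$.

**Theorem 2.** *There is a randomized algorithm that, given a square system* (1) *and an integer $K\ge1$, performs $(NK)^{O(1)}$ bit operations and returns a list of exact solutions. With probability at least $1/2$, the list contains every isolated complex solution $\xi$ with $m(\xi)\ge D/K$.*

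No assumption is made about the other solutions, finite or at infinity. The hypothesis can be verified in the terms of $p$-regularity theory.

**Lemma 1.** *Let $\xi$ be an isolated solution of multiplicity $\mu$.*

(i) *If, for a nonsingular constant matrix $A$, the components of $AG$ vanish at $\xi$ to orders at least $p_1\le\dots\le p_n$, then $m(\xi)\ge p_1\cdots p_{n-1}$. In particular, $\operatorname{rank}G'(\xi)\le r$ implies $m(\xi)\ge2^{n-r-1}$.*

(ii) *If $\|G(x)\|\ge c_0\|x-\xi\|^\Lambda$ for some $c_0>0$ and all complex $x$ near $\xi$, then $m(\xi)\ge\mu/\Lambda$.*

**Proof.** (i) We may assume that $A$ is the identity. Adding a small constant to $B_n$ does not increase $\mu_\xi(G+\ell B)$, so we may also assume that $B_n(\xi)\ne0$. The local ideal of $G+\ell B$ is then generated by its last component and by the functions $G_i-(B_i/B_n)G_n$, $i<n$, whose orders are at least $p_i$. The multiplicity is at least the product of the orders of the generators [7, Section 12.4]. If the rank is at most $r$, then $n-r$ of the numbers $p_i$ can be taken equal to 2.

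(ii) Near $(\xi,0)$, the equations $G(x)+tB(x)=0$ define a curve of degree $\mu$ over the $t$-axis. Let $x^1(t),\dots,x^\mu(t)$ be its Puiseux branches, repeated according to multiplicity, and let $\nu_j=\operatorname{ord}_t\|x^j(t)-\xi\|$. The intersection multiplicity of this curve with the hyperplane $t=\ell(x)$ is the sum of the orders along the branches [7, Chapters 1 and 7]. Therefore,

$$\mu_\xi(G+\ell B)=\sum_{j=1}^\mu\operatorname{ord}_t\bigl(t-\ell(x^j(t))\bigr)\ge\sum_{j=1}^\mu\min(1,\nu_j), \tag{2}$$

with equality for generic $\ell$. Since $G(x^j(t))=O(|t|)$, we have $\nu_j\ge1/\Lambda$. Also, $\Lambda\ge1$ because $G$ is locally Lipschitz. The assertion follows. ■

Consider the homotopy

$$H_i(x,t)=G_i(x)+t(x_i^{d_i}-1),\qquad J(x,t)=\det H_x(x,t). \tag{3}$$

It is classical that $\mu$ of its $D$ paths end at a solution of multiplicity $\mu$ [17]. This alone gives no complexity bound, since the paths may approach the solution exponentially slowly in terms of $\ln(1/|t|)$. The main point below is that a large stable multiplicity forces a fraction of at least $1/(4K)$ of all paths to come close to $\xi$ after polynomial time (Lemma 6).

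Lemmas 2–4 are auxiliary and show that a random path can be followed that far. The choice of a random ray to avoid critical values goes back to Smale [15], and high-order predictors limited by the nearest singularity are used in [19].

In what follows, $\|\cdot\|$ is the maximum norm, $|f|_1$ is the sum of the moduli of the coefficients of $f$, and $\langle\cdot\rangle_\rho$ is the mean over the circle $|t|=\rho$. The constants in $O(\cdot)$ are absolute, and $c$ denotes a sufficiently large absolute constant. Note that $|G_i|_1\le2^N$.

Let $\Omega$ be the set of the $D$ vectors $\omega$ with $\omega_i^{d_i}=1$. For $|t|\ge e^{8N}$, the mapping $x\mapsto(\omega_i(1-G_i(x)/t)^{1/d_i})_i$ is a contraction of the polydisk $\|x\|\le2$, because $\|G\|\le2^{2N}$ and $\|G'\|\le2^{3N}$ there. Its fixed points $x^\omega(t)$ are $D$ distinct solutions of $H=0$, holomorphic in $t$. They satisfy

$$\|x^\omega(t)-\omega\|\le2^{2N+1}/|t|,\qquad\|(H_x(x^\omega(t),t)/t)^{-1}\|\le4. \tag{4}$$

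Let $R(t)$ be the resultant of the homogeneous parts of degree $d_i$ of the polynomials $H_i$. It is a nonzero integer polynomial of degree at most $nD$. When $R(t)\ne0$, the system $H=0$ has $D$ solutions $x^1(t),\dots,x^D(t)$, counted with multiplicity. For a polynomial $f(x,t)$ of degree at most $\delta\ge1$ in $x$ and at most $\delta'$ in $t$, define

$$\mathcal N_f(t)=R(t)^\delta\prod_{j=1}^Df(x^j(t),t).$$

By Poisson's formula [5, Chapter 3], this is, up to sign, the resultant of $f,H_1,\dots,H_n$. The resultant is an integer polynomial of degree $D$ in the coefficients of $f$ and of degree $\delta D/d_i$ in those of $H_i$. Its modulus is at most the product of the norms $|\cdot|_1$ of its arguments raised to these degrees [16, Lemma 1.3]. Hence $\mathcal N_f$ is a polynomial in $t$, and

$$\deg\mathcal N_f\le(\delta n+\delta')D,\qquad|\mathcal N_f(t)|\le|f(\cdot,t)|_1^D\bigl(2^{N+1}\max(1,|t|)\bigr)^{\delta nD}. \tag{5}$$

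We take $\delta=N$ for $f=J$ and $\delta=1$ for affine $f$. By (4), $\mathcal N_J\not\equiv0$.

Let $\mathbb T=\{u\in\mathbb C^{n+1}:|u_0|=\dots=|u_n|=1\}$. The mean of $\ln|u\cdot z|$ over $\mathbb T$ is at least $\ln\|z\|$. Therefore, any vectors $z^j\in\mathbb C^{n+1}$ satisfy

$$\prod_{j=1}^D\|z^j\|\le\max_{u\in\mathbb T}\prod_{j=1}^D|u\cdot z^j|\le(n+1)^D\prod_{j=1}^D\|z^j\|. \tag{6}$$

Define

$$C(t,u)=R(t)\prod_j u\cdot(1,x^j(t))\in\mathbb Z[t,u],\qquad U(t)=\ln|R(t)|+\sum_j\ln\|(1,x^j(t))\|.$$

By (5) and (6),

$$\ln|R(t)|\le U(t)\le\max_{u\in\mathbb T}\ln|C(t,u)|\le O\bigl(D(N^2+N\ln^+|t|)\bigr). \tag{7}$$

Finally, by Jensen's formula, a nonzero integer polynomial $P$ with order $a$ at zero satisfies

$$\langle\ln|P|\rangle_\rho\ge a\ln\rho,\qquad\langle\ln|P|\rangle_\rho\ge-(\deg P)\ln^+(1/\rho). \tag{8}$$

Choose $\omega\in\Omega$ and $\theta\in[0,2\pi)$ uniformly and independently. For $0<w<1$, call the pair $(\omega,\theta)$ *good* if $x^\omega(t)$ continues holomorphically, with $J\ne0$, to the whole sector $S_\theta=\{t\ne0:|\arg t-\theta|<w\}$.

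**Lemma 2.** *The pair $(\omega,\theta)$ is good with probability at least $1-4N^2w/\pi$.*

**Proof.** Outside the finite set $E$ of zeros of $R\,\mathcal N_J$, the solutions of $H=0$ form a $D$-sheeted covering of the $t$-plane. Complete it to a compact, possibly disconnected, Riemann surface $\Gamma$, on which $t$ and the $x_i$ are meromorphic. For $p\in\Gamma$, let $e_p$ be the ramification index of $t$, and let $\kappa_p\ge0$ be the largest pole order of the $x_i$.

A generic linear form $\ell(x)$ has a pole of order exactly $\kappa_p$ at each $p$. By (5), it takes a generic value at most $nD$ times. Hence $\sum\kappa_p\le nD$.

We claim that, whenever $t(p)$ is finite,

$$e_p-1\le\operatorname{ord}_pJ+N\kappa_p. \tag{9}$$

The vector field $Y=(J,-\operatorname{adj}(H_x)H_t)$ in the variables $(t,x)$ is tangent to the curve, and its components have degree at most $N$ in $x$. If $\kappa_p=0$, put $\widetilde Y=Y$. Otherwise, choose $x_i$ with a pole of order $\kappa_p$, replace $x$ by the coordinates $1/x_i$ and $x_k/x_i$ $(k\ne i)$, and put $\widetilde Y=x_i^{-N}Y$. In both cases, $\widetilde Y$ is polynomial in the chosen coordinates.

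In these coordinates, the curve near $p$ has a holomorphic parametrization $\gamma(z)$ that is injective for small $z\ne0$. We have $\widetilde Y(\gamma)=\varphi\gamma'$ with a meromorphic function $\varphi\not\equiv0$. This function is holomorphic at zero. Indeed, if $\widetilde Y(\gamma(0))=0$, then $\|\widetilde Y(\gamma)\|=O(\|\gamma-\gamma(0)\|)=O(\|\gamma'\|)$. If $\widetilde Y(\gamma(0))\ne0$, then $\gamma$ injectively parametrizes a smooth integral curve, so $\gamma'(0)\ne0$. Comparing the $t$-components of $\widetilde Y(\gamma)=\varphi\gamma'$ gives (9).

For points with finite $t(p)$, put $b_p=\operatorname{ord}_pJ+(N+1)\kappa_p$. By (9), $b_p\ge e_p-1+\kappa_p\ge0$, and $b_p=0$ only if $x(p)$ is finite and $J(p)\ne0$. By (4), $J$ has a pole of order $n$ at each of the $D$ points over $t=\infty$. Consequently,

$$\sum b_p\le nD+(N+1)nD\le2N^2D.$$

Consider a connected component of $t^{-1}(S_\theta)$ having $k$ sheets. If all its $b_p$ vanish, then $k=1$ and the corresponding pair is good. Otherwise, since the Euler characteristic of the component is at most 1, the Riemann–Hurwitz formula gives

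$$k\le1+\sum(e_p-1)\le2\sum b_p,$$

where the sums are over the component. Thus, at most $2\sum_{t(p)\in S_\theta}b_p$ vectors $\omega$ fail to give a good pair. A fixed point lies in $S_\theta$ with probability at most $w/\pi$. Averaging over $\theta$ and dividing by $D$ proves the lemma. ■

Fix an integer $L\ge8N$ and a rational $\eta\in(0,1/2]$, and put $w=\eta/(4N^2)$. For a good pair, write $x(s)=x^\omega(e^s)$ and

$$v(s)=\ln^+\|x(s)\|+\ln^+\bigl(1/|J(x(s),e^s)|\bigr).$$

**Lemma 3.** *There is a number $M=O(N^4L^2/\eta^2)$ such that, with probability at least $1-\eta$, the pair is good and $v(s)\le M$ whenever $|\operatorname{Re}s|\le L+1/2$ and $|\operatorname{Im}s-\theta|\le w/2$.*

**Proof.** Write $J_j=J(x^j(t),t)$. Then

$$\begin{aligned}
\sum_j\ln^+\|x^j\|&=U-\ln|R|,\\
-\sum_j\ln|J_j|&=N\ln|R|-\ln|\mathcal N_J|,\\
\ln^+|J_j|&\le O(N^2+N\ln^+|t|)+N\ln^+\|x^j\|.
\end{aligned}$$

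The last estimate bounds the determinant by the product of its absolute row sums. Since $\ln^+(1/|J_j|)=\ln^+|J_j|-\ln|J_j|$, formulas (5), (7), and (8) yield

$$\Bigl\langle\sum_j\bigl(\ln^+\|x^j\|+\ln^+(1/|J_j|)\bigr)\Bigr\rangle_\rho=O\bigl(DN^2(N+|\ln\rho|)\bigr).$$

Let $I$ be the integral of $v$ over the rectangle $|\operatorname{Re}s|\le L+1$, $|\operatorname{Im}s-\theta|<w$ if the pair is good, and let $I=0$ otherwise. For fixed $\theta$, different good pairs give different sheets. Hence $\mathbb EI=O(wN^2L^2)$.

By Markov's inequality and Lemma 2, with probability at least $1-\eta$ the pair is good and $I=O(wN^2L^2/\eta)$. For a good pair, $v$ is nonnegative and subharmonic. The mean value inequality on disks of radius $w/2$ gives $v(s)\le4I/(\pi w^2)=O(N^4L^2/\eta^2)$ at the required points. ■

Consider the following iterative process. Put

$$q=\lceil cN^5L^2/\eta^2\rceil,\qquad\tau=1/\lceil32q/w\rceil,\qquad s_k=4q-k\tau+\mathrm i\theta,\qquad t_k=e^{s_k}.$$

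Start with $y^0=\dots=y^{q-1}=\omega$. For $k=q,\dots,(4q+L)/\tau$, compute

$$\widehat y^{\,k}=\sum_{i=1}^q(-1)^{i-1}\binom qi y^{k-i},\qquad y^k=\widehat y^{\,k}-H_x(\widehat y^{\,k},t_k)^{-1}H(\widehat y^{\,k},t_k). \tag{10}$$

Every $y^k$, including the initial ones, is computed with an absolute error of at most $16^{-q}/2$.

For all but finitely many $\theta$, the ray $\arg t=\theta$ avoids $E$. Let $x_{\rm end}$ be the continuation of $x^\omega$ along this ray to $t_{\rm end}=e^{-L+\mathrm i\theta}$. For fixed $\theta$, the point $x_{\rm end}$ is uniformly distributed over the $D$ solutions of $H(x,t_{\rm end})=0$.

**Lemma 4.** *Process* (10) *can be run in $(NL/\eta)^{O(1)}$ bit operations so that, with probability at least $1-\eta$, its last iterate is within $e^{-L}$ of $x_{\rm end}$.*

**Proof.** Suppose that the event in Lemma 3 occurs, taking $M\ge N^2L$. Together with (4), it gives $\|x(s)\|\le e^M$ for $\operatorname{Re}s\ge-L-1/2$ and $|\operatorname{Im}s-\theta|\le w/2$.

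Put $F=H(\cdot,t_k)/\max(1,|t_k|)$. This scaling does not change the Newton step. There is a number $\beta=e^{O(NM)}$, $\beta\ge e^M$, that bounds both $\|F'(x(s_k))^{-1}\|$ and the norm of $F''$ on the unit ball about $x(s_k)$. The first bound follows from Cramer's rule if $\operatorname{Re}s_k\le L$ and from (4) otherwise. The second follows from $|F_i|_1\le2^{N+1}$. The choice of $q$ ensures that $2^q\ge4\beta$.

We prove by induction that $\|y^k-x(s_k)\|\le16^{-q}$. For $k<q$, this follows from (4). For $k\ge q$, Cauchy's estimate on disks of radius $w/2$ bounds the $q$th finite difference:

$$\Bigl\|\sum_{i=0}^q(-1)^i\binom qi x(s_{k-i})\Bigr\|\le\tau^q\,q!\,e^M(2/w)^q\le e^M16^{-q}\le8^{-q}.$$

The errors in the preceding iterates contribute at most $2^q16^{-q}$. Therefore,

$$\|\widehat y^{\,k}-x(s_k)\|\le2\cdot8^{-q}\le1/(2\beta^2).$$

It follows that $\|F'(\widehat y^{\,k})^{-1}\|\le2\beta$. The exact Newton step then has error at most $\beta^2(2\cdot8^{-q})^2\le16^{-q}/4$. Adding the rounding error completes the induction, and $16^{-q}\le e^{-L}$.

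The number of steps is polynomial. On this event, all operands and the inverse determinants in (10) are bounded by $e^{O(Nq)}$. Thus, polynomially many binary digits of $\omega$, $\theta$, and $t_k$ suffice. A run that violates these bounds is terminated. ■

We now turn to the degenerate solutions. Write

$$C(t,u)=t^aC_0(u)+O(t^{a+1}),\qquad0\ne C_0\in\mathbb Z[u].$$

Expand the $x^j(t)$ in Puiseux series at $t=0$, and let $\kappa^j\ge0$ be their pole orders. Multiplying the leading terms, we see that

$$a=\operatorname{ord}_0R-\sum_j\kappa^j \tag{11}$$

and that $C_0$ is a product of $D$ linear forms, one for each branch. A branch tending to a finite point $\xi$ contributes the form $u\cdot(1,\xi)$.

**Lemma 5.** *There are at most $K$ isolated solutions with $m(\xi)\ge D/K$. Each of them satisfies $[\mathbb Q(\xi):\mathbb Q]\le K$ and $\|\xi\|\le e^{O(KN^2)}$. The coefficients of the minimal polynomials of its coordinates are at most $e^{O(KN^2)}$ in modulus.*

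**Proof.** Let $\mu=\mu_\xi(G)\ge D/K$. Exactly $\mu$ branches tend to $\xi$, so $(u\cdot(1,\xi))^\mu$ divides $C_0$. The same holds for every conjugate $\xi^\sigma$ of $\xi$. Since $\deg C_0=D$, the bounds on the number of solutions and on the degree follow.

Let $\Pi(u)=b\prod_\sigma u\cdot(1,\xi^\sigma)$ be normalized to be a primitive integer polynomial. Then $b$ is a nonzero integer. By Gauss's lemma, $\Pi^\mu$ divides $C_0$ in $\mathbb Z[u]$. By (7) and Cauchy's inequality, $|C_0|\le e^{O(DN^2)}$ on $\mathbb T$.

The Mahler measure $\mathcal M$, which is the geometric mean of the modulus over the unit torus, is multiplicative and is at least 1 on nonzero integer polynomials. Hence

$$|b|\prod_\sigma\|(1,\xi^\sigma)\|\le\mathcal M(\Pi)\le\mathcal M(C_0)^{1/\mu}\le e^{O(KN^2)}.$$

This bounds $\|\xi\|$. It also bounds the Mahler measure of the integer polynomial $b\prod_\sigma(z-\xi_i^\sigma)$, and therefore that of its factor, the minimal polynomial of $\xi_i$. The coefficients of this factor are at most $2^K$ times its measure. ■

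**Lemma 6.** *Let $\xi$ be an isolated solution with $m(\xi)\ge D/K$, and let $L\ge cK^2N^2$. Then*

$$\Pr\bigl\{\|x_{\rm end}-\xi\|\le e^{-L/(8K)}\bigr\}\ge\frac1{4K}.$$

**Proof.** Put $m=m(\xi)$ and $\Xi=\max(1,\|\xi\|)$. By Lemma 5, $\ln\Xi=O(KN^2)$. Define

$$\Delta(x,t)=\frac{\|(t,x-\xi)\|}{\|(1,x)\|},\qquad V(t)=\ln|R(t)|+\sum_j\ln\|(t,x^j(t)-\xi)\|.$$

Then $\sum_j\ln\Delta(x^j(t),t)=V(t)-U(t)$. We estimate $V$ from above and the mean of $U$ from below.

For $u\in\mathbb T$, consider the polynomial

$$P_u(t)=R(t)\prod_j u\cdot(t,x^j(t)-\xi).$$

The order at zero of $\|(t,x^j(t)-\xi)\|$ is $\min(1,\nu_j)$ if the branch tends to $\xi$, and it is $-\kappa^j$ otherwise. Apply (2) with $B_i=x_i^{d_i}-1$ and generic $\ell$. By Definition 1, the sum of $\min(1,\nu_j)$ over the branches tending to $\xi$ is at least $m$. In view of (11), $P_u$ is therefore divisible by $t^{a+m}$.

On the circle $|t|=1$, estimate (5) gives $\ln|P_u|\le O(DKN^2)$. The maximum principle for $P_u/t^{a+m}$, together with (6), yields

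$$V(t)\le(a+m)\ln|t|+O(DKN^2),\qquad0<|t|\le1.$$

On the other hand, the coefficient of some monomial in $u$ in $C(t,u)$ is an integer polynomial $P(t)$ of order exactly $a$ at zero. By Cauchy's inequality and (6), $|P|\le(n+1)^De^U$. Hence, by (8),

$$\langle U\rangle_\rho\ge a\ln\rho-D\ln(n+1).$$

The number $a$, which accounts for the rest of the solution set and may be exponentially large, cancels in the difference. Taking $\rho=e^{-L}$ and $\zeta=-\ln\Delta(x_{\rm end},t_{\rm end})$, we obtain

$$\mathbb E\zeta=\frac{\langle U-V\rangle_\rho}D\ge\frac{mL}D-O(KN^2)\ge\frac{3L}{4K}.$$

If $\|x\|\ge2\Xi$, then $\Delta(x,t)\ge1/2$. Otherwise, $\Delta(x,t)\ge|t|/(2\Xi)$. Thus, in all cases, $\zeta\le L+\ln(2\Xi)\le2L$. Consequently,

$$\frac{3L}{4K}\le\frac L{4K}+2L\Pr\Bigl\{\zeta\ge\frac L{4K}\Bigr\},$$

and the last probability is at least $1/(4K)$. On this event, $\Delta<1/2$, so $\|x_{\rm end}\|<2\Xi$ and

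$$\|x_{\rm end}-\xi\|\le2\Xi\,e^{-L/(4K)}\le e^{-L/(8K)}.\qquad■$$

**Proof of Theorem 2.** We use the following result of [11]. The minimal polynomial of an algebraic number of degree at most $K$, with coefficients bounded by $A\ge2$, can be recovered in time polynomial in $K$ and $\log A$ from an approximation with $O(K^2+K\log A)$ correct bits. This precision also distinguishes the number from its conjugates. By Lemma 5, $O(K^2N^2)$ bits suffice for the coordinates of the required solutions.

Run (10) with $L=\lceil cK^3N^2\rceil$ and $\eta=1/(8K)$. Apply the reconstruction to each coordinate of the last iterate, and discard the run if the degree or height bounds are violated.

Next, adjoin the resulting numbers to $\mathbb Q$ one at a time, and discard the run as soon as the degree of the field exceeds $K$. At each stage, a primitive element can be chosen as a linear combination of the coordinates with integer coefficients of size $K^{O(1)}$. Hence all data have polynomial length, and the standard algorithms for number fields take polynomial time (see [14]). Finally, substitute the point into (1) exactly and retain it only if it is a solution.

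By Lemmas 4 and 6, one run returns a prescribed isolated solution with $m(\xi)\ge D/K$ with probability at least $1/(8K)$. There are at most $K$ such solutions. Therefore, $\lceil8K\ln(2K)\rceil$ independent runs return all of them with probability at least $1/2$. ■

**Proof of Theorem 1.** We use the randomization and slicing described in [17]. For each $k=0,\dots,n$, form a square system $F=0$ in which $F_1,\dots,F_{n-k}$ are random linear combinations of the $G_i$ and the remaining $k$ components are random affine functions. All random coefficients are uniform in $\{1,\dots,2^{10n}\}$. Assign degree 2 to the first $n-k$ equations and degree 1 to the others, so that $D=2^{n-k}$.

Apply Theorem 2 to $F$ with $K=2^{r+1}$, repeating it until its failure probability is at most $1/(4n+4)$. Retain the points that satisfy (1). The total cost is $2^{O(r)}N^{O(1)}$.

Let $X$ be the solution set of (1). Fix a component $Z$ of dimension $k$ on which the rank is at most $r$. We use the Bézout inequality: the sum of the degrees of the irreducible components of an intersection is at most the product of the corresponding sums [7, Chapters 8 and 12]. We also use the fact that a nontrivial linear condition on the random coefficients holds with probability at most $2^{-10n}$.

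Suppose that the components of $\{F_1=\dots=F_i=0\}$ not contained in $X$ all have dimension $n-i$, as is true for $i=0$. There are at most $2^i$ of them. On each, $F_{i+1}$ vanishes identically with probability at most $2^{-10n}$. If it vanishes identically on none of them, the same property holds for $i+1$.

After $n-k$ successful steps, $Z$ is a component of $W=\{F_1=\dots=F_{n-k}=0\}$. Indeed, a component of $W$ containing $Z$ either lies in $X$ or has dimension $k$, and in both cases it equals $Z$.

Let $Z'$ be the union of the other components of $W$. Taking closures in $\mathbb P^n$, put

$$T=\overline Z\cap(\overline{Z'}\cup\mathbb P_\infty),$$

where $\mathbb P_\infty$ is the hyperplane at infinity. The set $T$ has dimension less than $k$ (it is empty if $k=0$), and the degrees of its components sum to at most $2^{2n+1}$. Hyperplane sections do not increase this sum. Thus, each of the $k$ random hyperplanes cuts all remaining components of $T$ properly, except with probability at most $2^{2n+1-10n}$.

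If this happens at every step, the intersection of the hyperplanes misses $T$. It always meets $\overline Z$. Its intersection with $\overline Z$ avoids $\mathbb P_\infty$ and is therefore finite, and it also avoids $Z'$. Hence some point $\xi\in Z$ is an isolated solution of $F=0$. Since $\operatorname{rank}F'(\xi)\le r+k$, Lemma 1 gives

$$m(\xi)\ge2^{n-r-k-1}=D/K.$$

So $\xi$ is among the solutions covered by Theorem 2.

By the Bézout inequality, $X$ has at most $2^n$ components. The random choice of the systems $F$ therefore fails for some component with probability at most $2^n\cdot n\,2^{2n+1-10n}<1/4$. The applications of Theorem 2 fail with total probability at most $1/4$. ■

Note that three natural strengthenings of Theorem 1 are impossible under standard complexity assumptions.

First, $2^{O(r)}$ cannot be replaced by $2^{o(r)}$. The system $x_i^2=x_i$ $(i\le r)$, $x_i^2=0$ $(i>r)$ has $2^r$ isolated solutions of rank $r$, all of which must be listed. Even deciding solvability in time $2^{o(r)}N^{O(1)}$ would contradict the randomized exponential time hypothesis. Indeed, by the sparsification lemma [10], it suffices to consider 3-SAT formulas with $\nu$ variables and $O(\nu)$ clauses. With one auxiliary unknown per clause, such a formula becomes a quadratic system in $O(\nu)$ unknowns, so $r=O(\nu)$.

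Second, the rank along a component cannot be replaced by the rank at an arbitrary point. Any quadratic system can be written as linear conditions on a symmetric matrix with corner entry 1, together with the requirement that this matrix have rank 1. Let $A(z)$ parametrize the affine space defined by the linear conditions. The Jacobi matrix of the quadratic system $A(z)y=0$ contains the block $A(z)$ and has no other nonzero entries at $y=0$. Thus, this system has a solution of rank at most 1 exactly when the original system is solvable, and recognizing this is NP-hard.

Third, the theorem does not extend to equations of degree 4 unless $\mathrm{NP}=\mathrm{RP}$. Squaring quadratic equations preserves their solutions and makes the Jacobi matrix vanish at all of them.

The following example shows what the result gives for a hidden singular solution.

**Example.** Let $Q:\mathbb C^n\to\mathbb C^n$ be any homogeneous quadratic mapping with integer coefficients that vanishes only at the origin. Let $A$ be an integer matrix of rank $r$, and let $\xi$ be an integer vector. Suppose that

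$$G(x)=A(x-\xi)+Q(x-\xi)$$

is given in expanded form, so that neither $\xi$ nor $A$ is known. There are no solutions at infinity. Hence all solutions are isolated, and their multiplicities sum to $2^n$.

If $r=0$, then every $h$ belongs to $\ker G'(\xi)$, and $\xi$ is obtained from the linear system $G'(x)h=0$ of [3] with generic $h$. If $r>0$, a generic $h$ is no longer in the kernel. Nevertheless, $m(\xi)\ge2^{n-r-1}$. By Lemma 6 with $K=2^{r+1}$, a random path of (3) comes close to $\xi$ with probability at least $2^{-r-3}$. For $r=O(\log N)$, the vector $\xi$ is therefore recovered with high probability in polynomial time, for every choice of $Q$ and $A$. ■

The exponents in the bounds obtained are large, and no practical efficiency is claimed. Isolation and components are understood over $\mathbb C$, so solutions that are isolated only in $\mathbb R^n$ are not covered in general. It remains open whether the stable multiplicity in Theorem 2 can be replaced by the ordinary one. Lemma 1(ii) gives this replacement at the price of a factor polynomial in the exponent $\Lambda$.
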